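# Uniformity over Time and over the Model Can Be Achieved Separately: Exact Confidence Sequences for I.I.D. and Stratified Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence sequence must cover its target at all sample sizes and under all distributions in the model. We show that for i.i.d. data these two demands can be met separately. Fix any model, any target, and a polynomially decaying radius, with logarithmic factors allowed and a constant that may depend on the distribution. Exact confidence sequences of every level attain this radius asymptotically if and only if two weaker kinds of procedure do: honest fixed-$n$ confidence sets of every level, and a procedure whose only guarantee is pointwise eventual coverage with positive probability. The equivalence preserves the constant, in probability and almost surely. It fails if the observations are merely independent. The proof uses an e-process in which jackknifed copies of an arbitrary procedure decide when to consult fixed-$n$ e-values. For stratified count data with outcome-independent arrivals and positive limiting stratum frequencies, the same e-process delivers the full first-order gain of pooling, in probability, when pooling is justified, and keeps exact coverage when it is not.

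## 1 INTRODUCTION

Turner and Grünwald (2023) introduced *cross-talk* for stratified $2\times2$ tables: a confidence sequence may exploit a suspected relation between strata, provided that it still covers when the suspicion is wrong. Their simulations suggest that this recovers part of the width lost by allowing continuous monitoring. They leave the size of the gain undetermined.

The underlying question is general. Narrow sequential intervals are easy to obtain by trusting a working model or an almost sure limit theorem. How much of that narrowness survives if we demand exact coverage, from the first observation on, throughout a large model?

Our main result, Theorem 3.2, answers this to first order for every i.i.d. model and every polynomial rate. All of it survives, up to the limit that already applies at a fixed sample size. We need no smoothness, convexity or finite dimension.

The construction rests on an inequality for e-values at data-dependent sample sizes (Section 2). We use it to make asymptotic confidence sequences exact under a known moment bound (Section 3.3), and to quantify cross-talk (Section 3.4). A second construction gives a finite-sample counterpart for i.i.d. data (Section 3.5).

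**E-Processes.** An e-variable for a null hypothesis is a nonnegative statistic with expectation at most one under every null distribution. An e-process is a nonnegative adapted process whose value at each stopping time is an e-variable. Under the null, it ever reaches $1/\alpha$ with probability at most $\alpha$ (Ramdas et al., 2023). Our e-processes are nondecreasing, so this bound follows from Markov's inequality.

**Setting.** We observe $Z_1,Z_2,\ldots$ with law $P\in\mathcal P$. The observations are always independent, and we say when they must also be identically distributed. The target $\psi(P)$ lies in a metric space with distance $d$. A *procedure* is a sequence of sets $C_n=C_n(Z_1,\ldots,Z_n)$. Its radius under $P$ is

$$\operatorname{rad}(C_n)=\sup_{\delta\in C_n}d(\delta,\psi(P)),\qquad \operatorname{rad}(\emptyset)=0.$$

Membership, distances and radii of given procedures are assumed measurable. For the sets that we construct, exceptional events are measured in outer probability if necessary. We distinguish three guarantees.

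- An *exact level-$\alpha$ confidence sequence* (CS) has $P(\exists n:\psi(P)\notin C_n)\le\alpha$ for every $P\in\mathcal P$.
- *Honest level-$\beta$ sets* $I_n(\beta)$ have $P(\psi(P)\notin I_n(\beta))\le\beta$ for every $n$ and every $P\in\mathcal P$.
- A procedure is *pointwise valid at $P$* if $P(\psi(P)\in C_n\text{ for all large }n)>0$.

A *rate* is a positive sequence $u_n$ such that, for some $0<\gamma\le\Gamma<\infty$,

$$(n/m)^\gamma\le u_m/u_n\le(n/m)^\Gamma\qquad(m\le n).\tag{1}$$

Examples are the negative powers of $n$ and the rate of the law of the iterated logarithm (LIL),

$$v_n=\sqrt{2\ell_n/n},\qquad \ell_n=\log\log(n+16).$$

**Related Work.** The standard general route from fixed-$n$ to sequential guarantees is a union bound over geometrically spaced sample sizes (Kirichenko and Grünwald, 2021; Duchi and Haque, 2024). It adds an iterated logarithm at every distribution and inherits any slack in the fixed-$n$ bound. Farrell (1964) and Duchi and Haque (2024) show that the iterated logarithm cannot be removed throughout a regular model. Koning and van Meer (2025) and Holmes and Walker (2026) convert fixed-$n$ tests at a prescribed horizon.

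Exact CSs at the LIL scale are usually derived from concentration inequalities suited to the model (Howard et al., 2021). A recent example is the variance-adaptive CS for sub-Gaussian means of Ramdas and Martinez-Taboada (2026). Asymptotic CSs (Waudby-Smith et al., 2024) apply more widely but give up finite-sample coverage. Borrowing strength while keeping coverage is studied by Yu and Hoff (2018) at fixed $n$, and by Kilian et al. (2025) for asymptotic CSs. At fixed $n$, pointwise and honest guarantees can differ greatly (Bahadur and Savage, 1956; Low, 1997; Leeb and Pötscher, 2005). That obstacle remains, as one of the two conditions in our theorem.

Our tools are Finner's (1992) extension of the inequality of Loomis and Whitney (1949), error spending (Lan and DeMets, 1983), and majority voting over batches (Nemirovsky and Yudin, 1983). The idea that a stable selection rule permits reuse of data is familiar from adaptive data analysis (Dwork et al., 2015).

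## 2 E-VARIABLES AT DATA-DEPENDENT SAMPLE SIZES

Let $S_1,S_2,\ldots$ be e-variables computed at sample sizes $t_1<t_2<\cdots$, which we call *looks*. They need not form a martingale. Any fixed weighted average of them is an e-variable, but fixed weights must tend to zero, and this is the source of the iterated logarithm. We would like the data to choose the weights.

**Jackknife weights.** Partition the indices of the observations into $R\ge2$ parts, without reference to the outcomes. *Run $r$* sees all observations outside part $r$. Each run distributes one unit of weight over the looks.

**Theorem 2.1.** *Suppose that the observations are independent under each null distribution. For $r=1,\ldots,R$, let $w_{r,j}\ge0$ be functions of the observations outside part $r$, with $\sum_jw_{r,j}\le1$. Then*

$$\sum_j\Big(S_j\prod_{r=1}^Rw_{r,j}\Big)^{1/R}\tag{2}$$

*is an e-variable (with $\infty\cdot0=0$). If $S_j$ and $w_{r,j}$ depend only on the first $t_j$ observations, the partial sums over $t_j\le n$ form an e-process.*

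Ordinary sample splitting would also allow data-dependent weights, but it would divide the observations between the weights and the e-variables. In (2), $S_j$ uses all observations, and with equal parts each run uses a fraction $1-1/R$. This is what preserves constants in Section 3. All theorems are proved in the appendix.

**A sharpness check.** The exponent of $S_j$ cannot be increased. Let each look bring one new Bernoulli($p$) observation in each part. Put $S_j=p^{-R}$ if all $R$ equal one, and $S_j=0$ otherwise. Let run $r$ put all its weight on the first look at which its $R-1$ new observations equal one. The first look with at least $R-1$ ones has $R$ ones with probability at least $p/R$. With exponent $a>1/R$ on $S_j$, the expectation of (2) is therefore at least $p^{1-aR}/R$, which is unbounded as $p\to0$.

## 3 EXTENSION TO CONFIDENCE SEQUENCES

### 3.1 Using candidate procedures as clocks

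We use an untrusted procedure only to decide when to test. Once it excludes a value $\delta$ by a small margin, a run starts spending its weight for $\delta$.

Fix a rate $u_n$ and nonnegative statistics $S_t(\delta)$ of the first $t$ observations, with $\mathbb E_PS_t(\psi(P))\le1$ for all $P\in\mathcal P$. For each $R\ge2$, fix a partition into $R$ parts and use the looks

$$t_j=\lceil R(1+1/R)^j\rceil,\qquad j\ge1.$$

For $s\ge1$, let the *candidate* $C^s_{r,j}$ be any set computed by run $r$ from its observations up to time $t_j$. We suppress $R$ in this notation. For integers $s,N\ge1$, define

$$\tau_r^{s,N}(\delta)=\min\{j\ge N:\ d(\delta,C^s_{r,j})>u_{t_j}/N\},$$

with $\min\emptyset=\infty$. Writing $\tau=\tau_r^{s,N}(\delta)$, put

$$w_{r,j}(\delta)=\sum_{s,N:\ \tau\le j}\frac{2^{-s-N}}{(j-\tau+1)(j-\tau+2)}.$$

Finally, let

$$E^{(n)}_\delta=\sum_{R\ge2}\frac1{R(R-1)}\sum_{j:\,t_j\le n}\Big(S_{t_j}(\delta)\prod_{r=1}^Rw_{r,j}(\delta)\Big)^{1/R},\qquad \mathrm{CS}_n=\{\delta:E^{(n)}_\delta<1/\alpha\}.\tag{3}$$

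**Theorem 3.1.** *For independent observations and arbitrary candidates, (3) is an exact level-$\alpha$ CS. Moreover, for each $R,N$ there is a constant $B=B(R,N,\alpha,\gamma)$ with the following pathwise property.*

*Let $j\ge N$, $t=t_j$ and $\psi=\psi(P)$. Suppose that each run $r$ has an index $s_r\le N$ with $\psi\in C^{s_r}_{r,i}$ for all $N\le i\le j$. Then every $\delta\in\mathrm{CS}_n$, $n\ge t$, satisfies*

$$d(\delta,C^{s_r}_{r,j})\le u_t/N\quad\text{for some }r,\tag{4}$$

*or*

$$S_t(\delta)<B\,\big[\log\big(e+\min\{t,\ d(\delta,\psi)/u_t\}\big)\big]^{2R}.\tag{5}$$

At distances of order $u_t$ from the truth, the threshold in (5) is bounded in $t$. So if the candidates happen to be correct, a fixed amount of evidence suffices to confirm their exclusions, however long we have been monitoring.

### 3.2 Which radii are attainable

Fix a rate $u_n$, any subset $\mathcal A\subseteq\mathcal P$ and any function $c:\mathcal A\to[0,\infty)$. We consider three requirements on a procedure, each imposed at every $P\in\mathcal A$:

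- **(W1)** $\operatorname{rad}(C_n)\le(c(P)+o_P(1))\,u_n$;
- **(W2)** $\limsup_n\operatorname{rad}(C_n)/u_n\le c(P)$ almost surely;
- **(W3)** $\operatorname{rad}(C_n)=O_P(u_n)$.

**Theorem 3.2.** *Let the observations be i.i.d. under every $P\in\mathcal P$, and let W be one of (W1)–(W3). The following are equivalent.*

*(a) For every $\alpha\in(0,1)$, some exact level-$\alpha$ CS on $\mathcal P$ satisfies W.*

*(b) Both of the following hold:*

- *(i) for every $\beta\in(0,1)$, some honest level-$\beta$ sets on $\mathcal P$ satisfy W;*
- *(ii) some procedure that is pointwise valid at each $P\in\mathcal A$ satisfies W.*

Condition (i) asks for no simultaneous coverage over time. Condition (ii) asks for no uniformity in $P$, no finite-sample guarantee and no particular level, and it says nothing outside $\mathcal A$. The procedures in (i) and (ii) may be unrelated. The CS in (a) is built from them and from $u_n$, without knowledge of $\mathcal A$ or $c$.

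The assumption of identical distributions cannot simply be dropped.

**Proposition 3.3.** *There is a model with independent observations, a subset $\mathcal A$ and a rate for which (b) holds for all of (W1)–(W3), with $c\equiv2$, but no exact CS of any level $\alpha<1$ satisfies (W3).*

### 3.3 From asymptotic to exact CSs

In root-$n$ problems, any honest root-$n$ sets satisfy (W1) at the rate $v_n$ with $c=0$, however crude their constants are. Only condition (ii) remains.

**Corollary 3.4.** *Consider an i.i.d. model that has honest sets of every level with radius $O_P(n^{-1/2})$ at every $P$. For any countable family of procedures and any $\alpha\in(0,1)$, there is one exact level-$\alpha$ CS with the following property. Whenever a member of the family is pointwise valid at $P$ and has radius at most $(c+o_P(1))v_n$ there, the CS also has radius at most $(c+o_P(1))v_n$ at $P$.*

The family may contain intervals reported after model selection, Bayesian intervals, and CSs designed for submodels. In such models, any LIL constants attainable in probability under a working assumption are also attainable with exact coverage when that assumption fails. The width guarantee is pointwise in $P$, so it does not conflict with the lower bounds cited above.

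For asymptotically linear estimators we obtain an almost sure statement about the interval around the estimate.

**Corollary 3.5.** *Let the data be i.i.d. and $\psi$ be real. Suppose that estimators $T_n$ satisfy $\mathbb E_P|T_n-\psi(P)|^p\le Un^{-p/2}$ for all $n$ and $P\in\mathcal P$, with known $p,U>0$. Then there is an exact level-$\alpha$ CS with the following property. At every $P$ for which*

$$T_n-\psi(P)=\frac1n\sum_{i=1}^n\varphi_P(Z_i)+o(v_n)\ \text{ a.s.},\qquad \mathbb E_P\varphi_P=0,\quad \mathbb E_P\varphi_P^2=\sigma^2<\infty,$$

*we have, almost surely,*

$$\mathrm{CS}_n\subseteq\Big[T_n\pm(\sigma+o(1))\sqrt{2\log\log n/n}\Big].$$

The bound $U$ does not appear in the limit, and no variance estimator is needed. For example, for the sample mean, a known upper bound on the variance is enough to obtain an exact CS with the LIL constant of the true variance.

### 3.4 Cross-talk between strata

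We now take the setting of Turner and Grünwald (2023), with one outcome per group in each block. There are $K$ strata. Block $i$ lies in stratum $k_i$ and consists of independent outcomes $Y_{i,x}\sim\text{Bernoulli}(\theta_{x,k_i})$, $x\in\{a,b\}$. The arrival order is arbitrary but does not depend on the outcomes, and we condition on it. For a fixed probability vector $\pi$, the target is

$$\psi(\theta)=\sum_k\pi_k(\theta_{b,k}-\theta_{a,k}).$$

This covers the effect in a single stratum and the mean effect.

We describe a form of cross-talk by an estimator $g(\hat\theta,\hat\lambda)$, where $\hat\theta$ contains the empirical success rates and $\hat\lambda$ the empirical stratum frequencies. Call $g$ *justified at $(\theta,\lambda)$* if it is continuously differentiable near $(\theta,\lambda)$ and $g(\theta,\lambda')=\psi(\theta)$ for all frequency vectors $\lambda'$ near $\lambda$. Its asymptotic variance is then

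$$V_g=\sum_{x,k}\Big(\frac{\partial g}{\partial\theta_{x,k}}\Big)^2\frac{\theta_{x,k}(1-\theta_{x,k})}{\lambda_k}.$$

**Corollary 3.6.** *For any countable list of estimators $g$, there is one level-$\alpha$ CS that is exact for all $\theta\in[0,1]^{2K}$ and all outcome-independent arrival orders, and has the following property. If $\theta\in(0,1)^{2K}$ and the stratum frequencies converge to a positive vector $\lambda$, then*

$$\operatorname{rad}(\mathrm{CS}_n)\le\big(\sqrt{V_g}+o_P(1)\big)v_n$$

*for every $g$ on the list that is justified at $(\theta,\lambda)$.*

Write $\sigma_k^2=\sum_x\theta_{x,k}(1-\theta_{x,k})$. Without cross-talk, $g=\psi$ and $V_g=\sum_k\pi_k^2\sigma_k^2/\lambda_k$. If the risk differences are equal, their precision-weighted average is justified and has $V_g=(\sum_k\lambda_k/\sigma_k^2)^{-1}$. For the effect in one of $K$ identical, equally frequent strata, this divides the radius constant by $\sqrt K$, just as if homogeneity were known. Estimators based on a common odds ratio or a common control rate can be added to the list at no first-order cost.

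### 3.5 Comparison to fixed-$n$ intervals

The $R$-th root in (3) multiplies the cost $\log(1/\alpha)$ by $R$. This is harmless for fixed $\alpha$ as $n\to\infty$, but it matters when $\log(1/\alpha)$ is comparable to $\ell_n$. For i.i.d. data we can avoid this loss wherever the candidate already has error probability $\alpha/2$. The method is to estimate its error probability on shorter batches.

Fix a rate $u_n$, an integer $h\ge1$, and

$$k_0=\lceil3\log_2(8/\alpha)\rceil,\qquad \beta_k=\frac{\alpha k_0}{24hk^2}\quad(k\ge k_0).$$

With $J=\lfloor\log_2n\rfloor$, let $n^-$ be the largest of the numbers $\lceil2^J(1+i/h)\rceil$, $0\le i<h$, that does not exceed $n$. Thus $n/(1+1/h)\le n^-\le n$. Write $C_n^+=\{\delta:d(\delta,C_n)\le u_n\}$.

**Theorem 3.7.** *Consider an i.i.d. model, any procedure $C$, and honest sets $I_n(\beta)$. There is an exact level-$\alpha$ CS with the following property. Suppose that $P(\exists n:\psi(P)\notin C_n)\le\alpha/2$, and that*

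$$P\big(\operatorname{rad}(I_n(\beta_k))>2^{\gamma k}u_n\big)\le\beta_k\qquad\text{for all }n\text{ and }k>k_0.\tag{6}$$

*Then, for every $n$, with $P$-probability at least $1-\alpha/8$,*

$$\mathrm{CS}_n=C_n^+\ \cup\ I_{n^-}\Big(\frac{\alpha}{24hk_0}\Big).$$

To illustrate, let $Z_i$ contain one block from each stratum, and let the target be the first risk difference. Hoeffding's interval has half-width $\sqrt{\log(2/\beta)/n}$. For fixed $h$ and small $\alpha$, it satisfies (6) with $u_n=n^{-1/2}$ and $\gamma=1/2$.

Put $L=\log(1/\alpha)$ and fix $\varepsilon>0$. Under equal risk differences, Hoeffding's maximal inequality on geometric epochs gives a pooled candidate with half-width at most $(1+\varepsilon)\sqrt{(L+\ell_n+O_\varepsilon(1))/(Kn)}$. Take $h=\lceil1/\varepsilon\rceil$. Both centres are within $O_P(n^{-1/2})$ of the target, so

$$\operatorname{rad}(\mathrm{CS}_n)\le(1+2\varepsilon)\sqrt{\frac1n\max\Big\{L,\frac{L+\ell_n}{K}\Big\}}$$

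with probability tending to one as $\alpha\to0$, uniformly in $n$. Thus, under homogeneity and while $\ell_n\le(K-1)L$, the CS matches the fixed-$n$ Hoeffding half-width up to the factor $1+2\varepsilon$.

## 4 CONCLUSION AND FUTURE WORK

For i.i.d. data and polynomial rates, the first-order radius problem for exact CSs reduces to two classical problems: honest inference at a fixed sample size, and pointwise almost sure approximation. This explains why cross-talk works. In root-$n$ problems, protection against a false working assumption is a fixed-$n$ cost, and is therefore negligible, in probability, on the LIL scale.

We have not optimized constants, and we do not claim a numerical improvement at the sample sizes of typical trials. Practical tuning remains open. So does an extension to outcome-dependent arrivals, where one part of the sample can influence the others and Theorem 2.1 does not apply directly.

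## S1 PROOFS

**Proof of Theorem 2.1.** Fix $j$, and put $f_0=S_j$ and $f_r=w_{r,j}$. We integrate $\prod_{i=0}^Rf_i^{1/R}$ over the independent parts, one at a time.

When we integrate over part $r$, the factor $f_r$ is constant. Hölder's inequality for the other $R$ factors bounds the integral by the same product, with each $f_i$ replaced by its integral over part $r$. The new function $f_{r'}$ still does not depend on part $r'$, so we can repeat the step. After $R$ steps we obtain Finner's inequality in the form

$$\mathbb E\Big(S_j\prod_rw_{r,j}\Big)^{1/R}\le(\mathbb ES_j)^{1/R}\prod_r(\mathbb Ew_{r,j})^{1/R}\le\frac1R\sum_r\mathbb Ew_{r,j}.$$

The last step uses the arithmetic–geometric mean inequality. Summing over $j$ gives at most one. Every stopped partial sum is bounded by the full sum. ∎

**Proof of Theorem 3.1.** Since $\sum_{i\ge0}1/((i+1)(i+2))=1$, we have $\sum_jw_{r,j}(\delta)\le1$. Theorem 2.1 gives $\mathbb E_P\sup_nE^{(n)}_{\psi(P)}\le1$, and Markov's inequality gives coverage.

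For the second claim, suppose that $\delta\in\mathrm{CS}_n$ violates (4), and put $z=d(\delta,\psi)/u_t$. For each $r$, the index $\tau=\tau_r^{s_r,N}(\delta)$ lies between $N$ and $j$. Since $\psi\in C^{s_r}_{r,\tau}$, (1) gives

$$zu_t>u_{t_\tau}/N\ge(t/t_\tau)^\gamma u_t/N.$$

Also $t/t_\tau\ge\frac12(1+1/R)^{j-\tau}$ and $t\ge(1+1/R)^{j-\tau}$. Hence

$$(1+1/R)^{j-\tau}\le\min\{t,\ 2(Nz)^{1/\gamma}\}.$$

With $H=\log(e+\min\{t,z\})$, it follows that $j-\tau+2\le B_0H$ for a constant $B_0=B_0(R,N,\gamma)$. Thus $w_{r,j}(\delta)\ge4^{-N}(B_0H)^{-2}$ for every $r$.

Membership in $\mathrm{CS}_n$ implies $S_t(\delta)\prod_rw_{r,j}(\delta)<(R^2/\alpha)^R$. This proves (5) with $B=(4^NB_0^2R^2/\alpha)^R$. ∎

**Proof of Theorem 3.2.** An exact level-$\beta$ CS consists of honest level-$\beta$ sets and is pointwise valid. So (a) implies (b). Now assume (b), with honest sets $I_n(\beta)$ and a pointwise valid procedure $C$.

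*Construction.* The parts are the residue classes modulo $R$, so each run sees an i.i.d. sequence. Candidate $s$ applies $C$ to that sequence after discarding its first $s-1$ terms. If no terms remain, it returns the whole space.

For $1\le l\le b\le t$, let $I_t^{b,l}$ be $I_{\lfloor t/b\rfloor}(1/16)$ computed from the stream $Z_l,Z_{l+b},Z_{l+2b},\ldots$. Define

$$S_t(\delta)=\frac12\sum_{i\ge1}2^i\,\mathbf 1\{\delta\notin I_t(4^{-i})\}+\frac12\sum_{b=1}^t\frac1{b(b+1)}\prod_{l=1}^b\Big(\frac12+8\cdot\mathbf 1\{\delta\notin I_t^{b,l}\}\Big).\tag{7}$$

At $\delta=\psi(P)$, the first sum has expectation at most $\sum_i2^{-i}=1$. The factors in each product are independent and have expectation at most one. Thus $\mathbb E_PS_t(\psi(P))\le1$, and (3) is an exact CS.

We first treat (W1) and (W2). Fix $P\in\mathcal A$, $R\ge2$ and $\varepsilon,\zeta>0$. Write $c=c(P)$, $\psi=\psi(P)$, $t=t_j$ and $z=d(\delta,\psi)/u_t$. For events $G_j$, *asymptotic probability* means $\liminf_jP(G_j)$ under (W1), and $P(G_j\text{ for all large }j)$ under (W2). Finite union bounds apply in either case.

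*Step 1: the candidates.* In each run, the event that $C$ eventually covers has positive probability. By ergodicity of the shift on an i.i.d. sequence, almost surely some candidate $s$ eventually covers. We can therefore choose a deterministic $N\ge1/\varepsilon$ such that, with probability at least $1-\zeta$, the hypothesis of Theorem 3.1 holds for all $j\ge N$. Fix the corresponding $B$.

Each of the finitely many candidates with $s\le N$ uses $(1-1/R)t+O(1)$ observations. By W and (1), with asymptotic probability one, every $\delta$ satisfying (4) has

$$z\le c':=(c+\varepsilon)(1+\varepsilon)(1-1/R)^{-\Gamma}+\varepsilon.\tag{8}$$

*Step 2: distant values violate (5).* Put $M=c+1$. Call stream $(b,l)$ *good* at time $t$ if $\operatorname{rad}(I_t^{b,l})\le Mu_{\lfloor t/b\rfloor}$.

Under (W1), choose $m_0$ such that $P(\operatorname{rad}(I_m(1/16))>Mu_m)\le1/16$ for each $m\ge m_0$. Under (W2), choose $m_0$ such that the union of these events over $m\ge m_0$ has probability at most $1/16$.

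For $b\le t/m_0$, the $b$ streams are independent, so fewer than half are good with probability at most $2^b16^{-b/2}=2^{-b}$. Under (W2), this bound holds for the union over all $t\ge bm_0$. Choose $b_0$ with $\sum_{b\ge b_0}2^{-b}\le\zeta$. With asymptotic probability at least $1-\zeta$, at least half the streams are good for every $b\in[b_0,t/m_0]$.

On this event, given $\delta$, take

$$b=\min\Big\{\Big\lfloor\tfrac12\big(z/(2M)\big)^{1/\Gamma}\Big\rfloor,\ \lfloor t/m_0\rfloor\Big\}.$$

If $b\ge b_0$, then $Mu_{\lfloor t/b\rfloor}\le M(2b)^\Gamma u_t\le zu_t/2$. Every good stream therefore excludes $\delta$, and (7) gives

$$S_t(\delta)\ge\frac{2^b}{2b(b+1)}.$$

Now $b$ grows at least as a positive power of $\min\{t,z\}$, whereas the threshold in (5) is a power of its logarithm. So there is a constant $z_0$ such that, whenever $\min\{t,z\}\ge z_0$, we have $b\ge b_0$ and (5) fails.

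*Step 3: the remaining values.* Choose a fixed $i$ with $2^{i-1}\ge B[\log(e+z_0)]^{2R}$. With asymptotic probability one, $\operatorname{rad}(I_t(4^{-i}))\le(c+\varepsilon)u_t$. The first sum in (7) then makes (5) fail whenever $c+\varepsilon<z<z_0$.

*Conclusion.* By Theorem 3.1 and the three steps, $\operatorname{rad}(\mathrm{CS}_{t_j})\le c'u_{t_j}$ with asymptotic probability at least $1-2\zeta$. Since $c'$ does not depend on $\zeta$, this probability is one. The sets are nested, and for $t_j\le n<t_{j+1}$ we have $u_{t_j}\le(1+1/R+o(1))^\Gamma u_n$. Letting $\varepsilon\to0$ and $R\to\infty$ proves W.

For (W3), take $R=2$ and $\varepsilon=1$. In Step 1, the $O_P$ bound gives (8) with some finite constant in place of $c'$, with asymptotic probability at least $1-\zeta$ in the sense of (W1). It also supplies suitable $M$ and $m_0$ for Step 2. These two steps bound $\operatorname{rad}(\mathrm{CS}_n)/u_n$ by a constant with asymptotic probability at least $1-3\zeta$. ∎

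**Proof of Proposition 3.3.** Let $n_j=2^{j^2}$ and $u_n=1/n$. For $\omega\in\{0,1\}^{\mathbb N}$, put $\psi(\omega)=\sum_j\omega_j/n_j$. At time $n_j$ we observe the report $(\omega_1,\ldots,\omega_{j-1},\omega_j\oplus\xi_j)$, and all other observations are blank. Under $P_{\omega,J}$, $J\in\{2,3,\ldots,\infty\}$, the errors $\xi_j$ are zero for $j<J$ and independent Bernoulli($1/j$) for $j\ge J$. Let $\mathcal A$ consist of the laws $P_{\omega,\infty}$.

Let $C_n$ contain the values $\psi(\omega')$ for all $\omega'$ that agree with the latest report. On $\mathcal A$ it always covers and has radius at most $2/n$. For $n_j\le n<n_{j+1}$, its error probability is at most $1/j$ throughout the model. Replacing it by $\mathbb R$ until $1/j\le\beta$ gives honest level-$\beta$ sets. Hence (b) holds.

Suppose that a level-$\alpha$ CS satisfies (W3). The data are deterministic on $\mathcal A$. Let $G_j$ be the set of $\omega$ for which, under $P_{\omega,\infty}$, the radius at time $n_{j+1}-1$ is less than $1/n_j$. Every $\omega$ lies in $G_j$ for all large $j$. Choose $J\ge2$ such that $\bigcap_{j\ge J}G_j$ has fair-coin measure greater than $\alpha$.

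Draw $\omega$ by fair coin tosses, and draw the data from $P_{\omega,J}$. The index $\kappa$ of the first error is almost surely finite and independent of $\omega$. Flipping digit $\kappa$ gives another fair-coin sequence $\omega'$. Until time $n_{\kappa+1}-1$, the data equal those under $P_{\omega',\infty}$.

With probability greater than $\alpha$ we have $\omega'\in G_\kappa$. The CS then excludes $\psi(\omega)$, whose distance from $\psi(\omega')$ is $1/n_\kappa$. This contradicts coverage for some $\omega$. ∎

**Proof of Corollary 3.4.** For member $s$, let $\mathcal A_s$ be the set of $P$ at which it is pointwise valid and satisfies (W1) at rate $v_n$ with some finite constant. Let $c_s(P)$ be the infimum of these constants; (W1) also holds with this infimum. The honest sets have radius $o_P(v_n)$. Apply Theorem 3.2 to $(\mathcal A_s,c_s)$ at level $\alpha2^{-s}$, and intersect the resulting CSs. ∎

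**Proof of Corollary 3.5.** Use (3) with $u_n=v_n$, residue classes as parts, and $S_t(\delta)=t^{p/2}|T_t-\delta|^p/U$. Let $T_t^{(r)}$ be the estimator computed by run $r$ at time $t$. The candidates are $[T_t^{(r)}\pm qv_t]$ for positive rational $q$. All statements below hold almost surely.

Fix $R$, $\varepsilon>0$ and a rational $q>\sigma\sqrt{R/(R-1)}$. By the Hartman–Wintner LIL, this candidate eventually covers in every run. So Theorem 3.1 applies with some random finite $N\ge1/\varepsilon$. Moreover,

$$T_t^{(r)}-T_t=\frac1{t(R-1)}\sum_{\substack{i\le t\\ i\notin\text{part }r}}\varphi_P(Z_i)-\frac1t\sum_{\substack{i\le t\\ i\in\text{part }r}}\varphi_P(Z_i)+o(v_t).$$

Applying the LIL to both sums gives $|T_t^{(r)}-T_t|\le(2\sigma R^{-1/2}+o(1))v_t$.

Put $y=|\delta-T_t|/v_t$. Alternative (4) implies $y\le q+\varepsilon+2\sigma R^{-1/2}+o(1)$. For large $t$, alternative (5) implies

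$$(2\ell_t)^{p/2}y^p<UB\,[\log(e+\sigma+1+y)]^{2R}.$$

Since $\ell_t\to\infty$, this forces $y<\varepsilon$ for all large $t$.

It remains to pass from the last look $t\le n$ to $n$. Write $\Sigma_n=\sum_{i\le n}\varphi_P(Z_i)$. The functional LIL of Strassen (1964) implies

$$|\Sigma_n-\Sigma_t|\le\big(\sigma\sqrt{1-t/n}+o(1)\big)nv_n\quad\text{uniformly in }t\le n.$$

We have $1-t/n\le1/(R+1)+o(1)$ and

$$T_n-T_t=\frac{\Sigma_n-\Sigma_t}{n}-\Big(1-\frac tn\Big)\frac{\Sigma_t}{t}+o(v_n).$$

Hence $|T_n-T_t|\le(2\sigma R^{-1/2}+o(1))v_n$. Also $v_t\le(\sqrt{1+1/R}+o(1))v_n$. Let $q\downarrow\sigma\sqrt{R/(R-1)}$, $\varepsilon\to0$ and $R\to\infty$. ∎

**Proof of Corollary 3.6.** Use (3) with $u_n=v_n$. Assign the successive blocks of each stratum cyclically to the $R$ parts. This needs no knowledge of future arrivals. The candidates are $[T_t^{(r)}\pm qv_t]$, where $q$ is a positive rational and $T_t^{(r)}$ is a listed estimator computed by run $r$. If the estimator is undefined, use $\mathbb R$.

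Let $N_k(t)$ be the number of blocks in stratum $k$, and put $a_t^2=\sum_k\pi_k^2/N_k(t)$. Define

$$S_t(\delta)=e^{-1/2}\cosh\big((\psi(\hat\theta)-\delta)/a_t\big),$$

with $S_t=1$ until all strata have appeared. The block differences lie in $[-1,1]$, so Hoeffding's lemma shows that $S_t(\psi(\theta))$ has expectation at most one. Theorem 3.1 gives exact coverage.

Now fix $R$ and a justified $g$. Each run has $m=(1-1/R)t+O(1)$ blocks, and its stratum frequencies converge to $\lambda$. Its empirical success rates have errors that are $O(v_t)$ almost surely and $O_P(t^{-1/2})$. Expanding $g$ in its first argument gives $T_t^{(r)}-\psi(\theta)=O_P(t^{-1/2})$ and, almost surely,

$$T_t^{(r)}-\psi(\theta)=\frac1m\sum_{\substack{i\le t\\ i\notin\text{part }r}}\frac1{\lambda_{k_i}}\sum_x\frac{\partial g}{\partial\theta_{x,k_i}}(Y_{i,x}-\theta_{x,k_i})+o(v_t).$$

The summands are bounded, centred and independent, with total variance $(V_g+o(1))m$. They vanish if $V_g=0$. By Kolmogorov's LIL, any candidate with $q>\sqrt{V_gR/(R-1)}$ eventually covers almost surely. Its radius is $(q+o_P(1))v_t$. Thus the hypothesis of Theorem 3.1 holds with probability arbitrarily close to one for a large fixed $N$.

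For $|\delta-\psi(\theta)|=zv_t$, we have

$$S_t(\delta)\ge\tfrac14\exp\big(zv_t/a_t-|\psi(\hat\theta)-\psi(\theta)|/a_t\big).$$

The subtracted term is $O_P(1)$, and $v_t/a_t\to\infty$. For each $\varepsilon>0$, with probability tending to one, (5) therefore fails for all $z\ge\varepsilon$. Alternative (4) gives $z\le q+1/N+o_P(1)$. Let $N\to\infty$, $\varepsilon\to0$ and $q\downarrow\sqrt{V_gR/(R-1)}$, pass from the last look to $n$, and let $R\to\infty$. ∎

**Proof of Theorem 3.7.** Put $\Delta=\alpha/8$. For $k\le J$, cut the first $2^J$ observations into $2^k$ batches of length $2^{J-k}$. Let $\hat p_{J,k}(\delta)$ be the fraction of batches on which $C^+$, restarted on that batch, excludes $\delta$ at some time. With $J=\lfloor\log_2n\rfloor$, define

$$\mathrm{CS}_n=C_n^+\cup I_{n^-}(\beta_{k_0})\cup\bigcup_{k_0<k\le J}\{\delta\in I_{n^-}(\beta_k):\hat p_{J,k}(\delta)>5\Delta\}.\tag{9}$$

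Since $k_0\ge2$, $2^{k_0}\ge\Delta^{-3}$ and $e^{-x}\le1/x$, we have

$$h(k_0+2)\beta_{k_0}\le\frac{2\Delta}3,\qquad h\sum_{k>k_0}\beta_k\le\frac\Delta3,\qquad\sum_{k>k_0}e^{-2^{k+1}\Delta^2}\le\frac\Delta2.\tag{10}$$

*Coverage.* Fix any $P\in\mathcal P$, and write $\psi=\psi(P)$. Let $p_i=P(\exists m\le2^i:\psi\notin C_m^+)$. If $p_i\le6\Delta$ for all $i$, we are done. Otherwise let $i^*\ge0$ be the first index with $p_{i^*}>6\Delta$. We consider three ranges, which together contain all times.

- For $n\le2^{i^*-1}$, the sets $C_n^+$ all cover, except with probability at most $6\Delta$.
- For $i^*-1\le J\le i^*+k_0$, there are at most $h(k_0+2)$ distinct sets $I_{n^-}(\beta_{k_0})$. They all cover, except with probability at most $2\Delta/3$.
- For $J=i^*+k$ with $k>k_0$, the statistic $\hat p_{J,k}(\psi)$ averages $2^k$ independent Bernoulli($p_{i^*}$) variables. By Hoeffding's inequality it exceeds $5\Delta$, except with probability at most $e^{-2^{k+1}\Delta^2}$. The sets $I_{n^-}(\beta_k)$ for this $J$ all cover, except with probability at most $h\beta_k$. Outside these two events, term $k$ of (9) contains $\psi$.

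By (10), the total error is at most $7.5\Delta<\alpha$.

*Size.* Now let $P$ satisfy the two hypotheses, and fix $n$. For each $k\in(k_0,J]$, the fraction of batches on which $C$ ever misses $\psi$ has mean at most $4\Delta$. It is therefore at most $5\Delta$, except with probability at most $e^{-2^{k+1}\Delta^2}$.

On every other batch, $C^+$ always contains the closed ball of radius $u_{2^{J-k}}$ around $\psi$. So $\hat p_{J,k}(\delta)\le5\Delta$ throughout that ball.

By (1), $2^{\gamma k}u_{n^-}\le u_{2^{J-k}}$. By (6), $I_{n^-}(\beta_k)$ then lies in the same ball, except with probability at most $\beta_k$. Outside these events, term $k$ of (9) is empty. Summing over $k$ with (10), all these terms are empty with probability at least $1-5\Delta/6\ge1-\alpha/8$. ∎
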